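# Universal prediction of ergodic time series without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known universal strategies for predicting a real-valued stationary ergodic time series need a moment condition, which says at least that the constant prediction 0 has finite expected loss. We replace this constant by an unknown member of a class $H$ of continuous finite-memory strategies, and we find all classes $H$ for which a universal strategy exists. The criterion is non-stochastic. It holds for the class of all linear autoregressions, although the series may then have no moments at all, and it fails for linear regression on one exogenous signal. The main tool is an algorithm for merging countably many experts with unbounded losses. It is asymptotically as good as every expert whose average loss has a finite limit, whatever the observations and the other experts do.

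## 1 Introduction

The problem of predicting a stationary ergodic process as well as if its distribution were known goes back to Cover [7]. For real-valued processes it has been solved under successively weaker moment conditions [1, 10, 17, 3]. A moment condition is clearly not necessary, since huge observations can be easy to predict. Tsir Cohen and Kontorovich [21] asked for a necessary and sufficient replacement in the case of independent data. We answer the corresponding question for ergodic time series, first for arbitrary families of processes and then, in non-stochastic terms, for families described by a class of prediction strategies.

The method comes from Vovk's work on individual sequences [22]. There a game of removal confines the observations to a compact set after finitely many restarts, and a countable dense family of stationary strategies is then merged by the Weak Aggregating Algorithm of Kalnishkan and Vyugin [12]. The compact set eventually stops changing, so the observations have to be bounded. We let the compact sets travel with the experts' predictions and play infinitely many games of removal at once.

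Theorems 1–3 are stated in Section 2 and proved in Sections 3–5. Section 6 applies them to specific classes and discusses earlier work, and Section 7 lists what remains open.

## 2 Main results

Signals are taken from a non-empty Polish space $\mathbf X$; a one-point $\mathbf X$ means that there are no signals. Observations and predictions are real numbers.

> **Prediction protocol**
> FOR $n=1,2,\dots$:
> &emsp;Reality reveals a signal $x_n\in\mathbf X$.
> &emsp;Predictor outputs $\gamma_n\in\mathbb R$.
> &emsp;Reality reveals $y_n\in\mathbb R$, and Predictor loses $l_n:=\lambda(\gamma_n,y_n)$.
> END FOR.

We write $\mathbf Z:=\mathbf X\times\mathbb R$, $z_n:=(x_n,y_n)$, and $L_N:=l_1+\dots+l_N$. A *strategy* is a Borel map sending each finite history $(z_1,\dots,z_{n-1},x_n)$ to a prediction.

The loss function $\lambda:\mathbb R^2\to[0,\infty)$ is fixed throughout. It is continuous, is convex in $\gamma$, vanishes when $\gamma=y$, and satisfies
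$$
c^{-1}(1+|\gamma-y|)^p\le 1+\lambda(\gamma,y)\le c\,(1+|\gamma-y|)^p \tag{1}
$$
for some constants $p,c\ge1$. The square, absolute, quantile, and Huber losses are examples.

### Merging experts with unbounded losses

Suppose that before choosing $\gamma_n$ Predictor sees the predictions $\gamma_n^{(k)}\in\mathbb R$ of experts $k=1,2,\dots$. Let $l_n^{(k)}$ and $L_N^{(k)}$ be their one-round and cumulative losses. Expert $k$ is *tame* in a given play if
$$
L_N^{(k)}=O(N)\quad\text{and}\quad l_n^{(k)}=o(n).
$$
In particular, an expert is tame if $L_N^{(k)}/N$ has a finite limit.

**Theorem 1.** *There is a Borel merging algorithm such that, in every play and for every expert $k$ who is tame in that play,*
$$
\limsup_{N\to\infty}\frac{L_N-L_N^{(k)}}{N}\le0. \tag{2}
$$

Nothing is assumed about the observations or about the other experts.

**Remark.** The condition $l_n^{(k)}=o(n)$ cannot be dropped. Let two experts predict $\pm n^{1/p}$ on the rounds $n=j!$, and let $y_n$ be whichever of these two numbers is farther from $\gamma_n$. On the other rounds let both predictions and the observation be 0. Both cumulative losses are $O(N)$. One expert is right on infinitely many rounds $n=j!$, and after those rounds his cumulative loss is $o(n)$ while $L_n\ge n/c-1$.

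### Universal strategies: arbitrary families of processes

From now on, a *process* is a stationary ergodic sequence $(z_n)_{n\in\mathbb Z}$ of random elements of $\mathbf Z$. Predictor observes it only from round 1. Let $\sigma_n:=(\dots,z_{n-2},z_{n-1},x_n)$ be the infinite past. The *risk* of a Borel function $g$ of the infinite past is $\mathbb E\,\lambda(g(\sigma_0),y_0)$, and $R^*$ is the infimum of the risks of all such $g$.

No strategy has a long-run average loss below $R^*$ (Lemma 2). A strategy is *universal* for a family $\mathcal P$ of processes if, for each process in $\mathcal P$,
$$
\lim_{N\to\infty}L_N/N=R^*\quad\text{a.s.}
$$
Borrowing a term from [3], we call non-negative numbers $a_1,a_2,\dots$ *empirically integrable* if
$$
\lim_{M\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n=1}^N a_n\mathbf 1\{a_n>M\}=0 .
$$

**Theorem 2.** *Let $\mathcal P$ be any family of processes with $R^*<\infty$. A universal strategy for $\mathcal P$ exists if and only if there are countably many strategies such that, for each process in $\mathcal P$, almost surely at least one of them has empirically integrable losses.*

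It follows that the families admitting a universal strategy are closed under countable unions.

### Universal strategies: families defined by a class

A *continuous finite-memory strategy* is a continuous function $h:\mathbf Z^d\times\mathbf X\to\mathbb R$, where $d\ge1$ may depend on $h$. Its prediction is $h(z_{n-d},\dots,z_{n-1},x_n)$. For a set $H$ of such strategies, let $\mathcal P(H)$ be the family of processes for which at least one $h\in H$ has finite risk.

The moment condition $\mathbb E|y_0|^p<\infty$ corresponds to $H=\{0\}$. Notice that $H$ is only used to state the integrability assumption. The target is still $R^*$, which can be much smaller than the risks of all members of $H$.

Fix a letter $z_*=(x_*,0)\in\mathbf Z$. The *cost* of a strategy $D$ on a non-empty word $w=z_1\dots z_m$ is
$$
\operatorname{Cost}_D(w):=\sum_{n=1}^{m}\bigl(1+|D(z_1,\dots,z_{n-1},x_n)-y_n|\bigr)^p .
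$$
For $h$ with memory $d$, put $z_n:=z_*$ for $n\le0$ and for $n>m$, and define the *round-trip cost*
$$
\Lambda_h(w):=\sum_{n=1}^{m+d}\bigl(1+|h(z_{n-d},\dots,z_{n-1},x_n)-y_n|\bigr)^p .
$$
Thus $h$ also pays for the return to $z_*$. We say that $D$ *dominates* $h$ if there is a constant $C$ such that
$$
\operatorname{Cost}_D(w)\le C\Lambda_h(w)\quad\text{for all words } w. \tag{3}
$$

**Theorem 3.** *For any set $H$ of continuous finite-memory strategies, the following are equivalent.*

*(a) There is a universal strategy for $\mathcal P(H)$.*

*(b) There is a strategy satisfying $\sup_N L_N/N<\infty$ a.s. for each process in $\mathcal P(H)$.*

*(c) There are countably many strategies such that each $h\in H$ is dominated by one of them.*

No measurability or compactness is required of $H$. In Section 6 we check (c) for three classes and obtain the following.

**Corollary 1.** *There is a universal strategy for $\mathcal P(H)$ when $H$ is the class of all linear autoregressions of all orders. There is none when $\mathbf X=\mathbb R$ and $H$ consists of the strategies $ax_n$, $a\in[0,1]$. There is also none when signals are absent and $H$ consists of all continuous functions of $y_{n-1}$.*

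## 3 Proof of Theorem 1

If no expert is tame there is nothing to prove, so in the analysis we assume that one is.

### Games of removal

The first step is a rough prediction that avoids catastrophic errors.

**Lemma 1.** *There is a merging algorithm whose predictions $v_n$ satisfy $|v_n-y_n|=o(n^{1/p})$ in every play with a tame expert.*

**Proof.** Fix a list in which every expert appears infinitely often. For each $j=1,2,\dots$ we run a separate game, which starts with the first expert on the list.

> **Game of removal at level $j$**
> FOR $n=1,2,\dots$:
> &emsp;Let $I_{j,n}$ be the closed interval of radius $2^{-j}n^{1/p}$ around the current expert's prediction.
> &emsp;If $y_n\notin I_{j,n}$, replace the current expert by the next one on the list.
> END FOR.

By (1), the error of a tame expert is $o(n^{1/p})$, so after some round he can no longer be removed at level $j$. Infinitely many removals would make him the current expert after that round. Hence each level has finitely many removals, and $y_n\in I_{j,n}$ for all large $n$.

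Let $J\le n$ be the largest number for which $I_{1,n}\cap\dots\cap I_{J,n}$ is non-empty, and let $v_n$ be the midpoint of this intersection. For fixed $j$ and large $n$, the point $y_n$ belongs to all of $I_{1,n},\dots,I_{j,n}$. Therefore $J\ge j$ and $|v_n-y_n|\le2^{1-j}n^{1/p}$. ∎

### The proof

Set $M_1:=1$. Call round $n$ *regular* if $|v_n-y_n|\le M_n$. After a regular round put $M_{n+1}:=M_n$, and after any other round put $M_{n+1}:=2|v_n-y_n|$. The numbers
$$
B_n:=c(1+2M_n)^p
$$
are non-decreasing, and $B_n=o(n)$ by Lemma 1.

Let $\tilde\gamma_n^{(k)}$ be the point of $[v_n-M_n,v_n+M_n]$ nearest to $\gamma_n^{(k)}$. Put $\tilde l_n^{(k)}:=\lambda(\tilde\gamma_n^{(k)},y_n)$ on regular rounds and $\tilde l_n^{(k)}:=0$ on the others, and let $\tilde L_N^{(k)}$ be the cumulative sums. Since $\lambda(\cdot,y)$ is convex with minimum at $y$, projecting onto an interval containing $y$ does not increase the loss. Hence
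$$
0\le\tilde l_n^{(k)}\le\min\bigl(B_n,\,l_n^{(k)}\bigr).
$$

We apply the Weak Aggregating Algorithm with the non-increasing learning rate $\eta_n:=(nB_n)^{-1/2}$:
$$
\pi_n^{(k)}:=\frac{2^{-k}\exp(-\eta_n\tilde L_{n-1}^{(k)})}{\sum_i2^{-i}\exp(-\eta_n\tilde L_{n-1}^{(i)})},
\qquad
\gamma_n:=\sum_k\pi_n^{(k)}\tilde\gamma_n^{(k)} .
$$

On an irregular round, $|\gamma_n-y_n|\le M_{n+1}$, and so $l_n\le c2^pM_{n+1}^p$. Each such round at least doubles $M_n$. The irregular rounds up to $N$ therefore contribute at most $c2^{p+1}M_{N+1}^p=o(N)$ to $L_N$.

On a regular round, Jensen's inequality gives $l_n\le m_n:=\sum_k\pi_n^{(k)}\tilde l_n^{(k)}$. To bound the sum of the $m_n$, define
$$
\Phi_n(\eta):=-\frac1\eta\ln\sum_k2^{-k}\exp\bigl(-\eta\tilde L_n^{(k)}\bigr).
$$
The inequalities $e^{-t}\le1-t+t^2/2$ (for $t\ge0$) and $\ln t\le t-1$ give
$$
\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)
=-\frac1{\eta_n}\ln\sum_k\pi_n^{(k)}e^{-\eta_n\tilde l_n^{(k)}}
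\ge\Bigl(1-\frac{\eta_nB_n}2\Bigr)m_n .
$$
By the power mean inequality, $\Phi_n(\eta)$ is non-increasing in $\eta$, so $\Phi_{n-1}(\eta_n)\ge\Phi_{n-1}(\eta_{n-1})$ for $n\ge2$. Since $\Phi_0=0$, summation yields, for every $k$,
$$
\sum_{n=1}^N\Bigl(1-\frac12\sqrt{B_n/n}\Bigr)m_n\le\Phi_N(\eta_N)\le L_N^{(k)}+k\sqrt{NB_N}\,\ln2 .
$$
As $B_n=o(n)$, for each $\epsilon\in(0,1)$ we obtain
$$
(1-\epsilon)L_N\le L_N^{(k)}+o(N).
$$
When $L_N^{(k)}=O(N)$, letting $\epsilon\to0$ gives (2). All steps of the algorithm are Borel. ∎

## 4 Proof of Theorem 2

### Necessity

The following lower bound is a version of Algoet's [1] that needs no integrability.

**Lemma 2.** *For every strategy and every process,*
$$
\lim_{M\to\infty}\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\min(l_n,M)\ge R^*\quad\text{a.s.}
$$

**Proof.** Let $\nu_\sigma$ be the conditional distribution of $y_0$ given $\sigma_0=\sigma$. For $M\in\{1,2,\dots,\infty\}$ put
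$$
\phi_M(\sigma):=\inf_{\gamma\in\mathbb R}\int\min(\lambda(\gamma,y),M)\,\nu_\sigma(dy).
$$
By (1) and dominated convergence, the integral is either identically infinite or finite and continuous in $\gamma$. The infimum can therefore be taken over rational $\gamma$. This shows that $\phi_M$ is Borel, and choosing the first nearly optimal rational shows that $R^*=\mathbb E\phi_\infty(\sigma_0)$.

For finite $M$, the variables $\min(l_n,M)-\mathbb E(\min(l_n,M)\mid\sigma_n)$ are bounded martingale differences, so their averages tend to 0 a.s. The conditional expectation is at least $\phi_M(\sigma_n)$. By the ergodic theorem, the lower limit in the lemma is a.s. at least $\mathbb E\phi_M(\sigma_0)$.

By monotone convergence, it remains to show that $\phi_M\uparrow\phi_\infty$. Fix $\sigma$ and choose $\gamma_M$ attaining $\phi_M(\sigma)$ to within $1/M$. Along a subsequence, $\gamma_M\to\gamma\in[-\infty,\infty]$. Along the same subsequence $\min(\lambda(\gamma_M,y),M)\to\lambda(\gamma,y)$ for every $y$, where $\lambda(\pm\infty,y):=\infty$. Fatou's lemma gives $\lim_M\phi_M(\sigma)\ge\phi_\infty(\sigma)$. ∎

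Suppose that $L_N/N\to R^*<\infty$ a.s. By Lemma 2, almost surely the upper limit of the averages of $(l_n-M)^+$ tends to 0 as $M\to\infty$. Since
$$
l_n\mathbf 1\{l_n>2M\}\le2(l_n-M)^+,
$$
the losses of a universal strategy are themselves empirically integrable.

### Sufficiency

An empirically integrable sequence satisfies $\sum_{n\le N}a_n=O(N)$ and $a_n=o(n)$. Moreover, for each $\epsilon>0$ there is $\delta>0$ such that
$$
\limsup_{N\to\infty}\frac1N\sum_{n\le N,\;n\in S}(1+a_n)\le\epsilon \tag{4}
$$
for every set $S$ of rounds of upper density at most $\delta$. All three facts follow by splitting the terms according to whether $a_n>M$.

Fix a countable algebra of cylinder sets generating the Borel $\sigma$-algebra on the space of infinite pasts. Let $\mathcal S$ be the countable set of rational-valued simple functions over this algebra. For every process, every Borel function of $\sigma_0$ is a limit in probability of members of $\mathcal S$. Each $s\in\mathcal S$ depends on finitely many coordinates. If Predictor fills the unobserved past with $z_*$, he therefore computes $s(\sigma_n)$ correctly for all large $n$.

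For each strategy $V$ in the given countable set, each $s\in\mathcal S$, and each integer $m\ge2$, introduce an expert. Writing $v_n$ for the prediction of $V$, this expert predicts
$$
\begin{cases}s(\sigma_n)&\text{if }|s(\sigma_n)-v_n|\le m,\\ v_n&\text{otherwise.}\end{cases}
$$
Our strategy merges these experts by Theorem 1.

Fix a process in $\mathcal P$, a number $\epsilon>0$, and a function $g$ with risk at most $R^*+\epsilon$. We will use the ergodic theorem for countably many functions only. So consider a realization on which all those averages converge to their expectations and on which some $V$ has empirically integrable losses $a_n$. By (1), the loss of expert $(V,s,m)$ on round $n$ is at most $C_m(1+a_n)$, where $C_m:=c^2(1+m)^p$. All experts based on $V$ are therefore tame.

Both $g$ and $V$ have bounded average loss. By (1) and Markov's inequality, the upper density of
$$
S_1:=\{n:|g(\sigma_n)-v_n|>m-1\}
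$$
tends to 0 as $m\to\infty$. Fix $m$ for which (4) holds with $S=S_1$. Next consider
$$
S_2:=\{n:|s(\sigma_n)-g(\sigma_n)|>1\ \text{ or }\ \lambda(s(\sigma_n),y_n)>\lambda(g(\sigma_n),y_n)+\epsilon\}.
$$
Its density is the probability that $0\in S_2$, which can be made arbitrarily small by the choice of $s$. Fix $s$ for which (4) holds with $S=S_2$ and with $\epsilon/C_m$ in place of $\epsilon$.

On a late round outside $S_2$, expert $(V,s,m)$ either predicts $s(\sigma_n)$, or predicts $v_n$ and then $n\in S_1$. His loss on any late round is thus at most
$$
\lambda(g(\sigma_n),y_n)+\epsilon+a_n\mathbf 1\{n\in S_1\}+C_m(1+a_n)\mathbf 1\{n\in S_2\}.
$$
Theorem 1 gives $\limsup_NL_N/N\le R^*+4\epsilon$ a.s. Letting $\epsilon\to0$ along a sequence and using Lemma 2 completes the proof. ∎

**Remark.** For the square loss, a universal strategy also estimates the mean $\mu_n$ of the conditional distribution of $y_n$ given $\sigma_n$:
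$$
\frac1N\sum_{n=1}^N(\gamma_n-\mu_n)^2\to0\quad\text{a.s.} \tag{5}
$$
Indeed, put $\Delta_n:=\gamma_n-\mu_n$ and $\xi_n:=y_n-\mu_n$. Then $l_n=\Delta_n^2-2\Delta_n\xi_n+\xi_n^2$ and $\mathbb E\xi_0^2=R^*$, so it suffices that the averages of $\Delta_n\xi_n$ tend to 0. For the terms with $|\Delta_n|\le M$ this is the martingale law of large numbers. The remaining terms are negligible as $M\to\infty$ by the Cauchy–Schwarz inequality, because $\Delta_n^2\le2l_n+2\xi_n^2$ is empirically integrable.

## 5 Proof of Theorem 3

Every process in $\mathcal P(H)$ has $R^*<\infty$, so (a) implies (b). We prove that (c) implies (a) and that (b) implies (c).

### From domination to universality

Let $D$ be one of the strategies in (c), let $d\ge1$, and let $U$ belong to a fixed countable base of $\mathbf Z^d$. Call $\tau\in\mathbb Z$ a *cut* if $(z_{\tau-d+1},\dots,z_\tau)\in U$. On round $n$, the strategy $V_{D,d,U}$ finds the last cut $\tau$ with $d\le\tau<n$ and predicts
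$$
D(z_{\tau-d+1},\dots,z_{n-1},x_n).
$$
If there is no such cut, it predicts 0. We check that these countably many strategies satisfy the condition of Theorem 2.

Fix a process and an $h\in H$ of finite risk. Let $d$ be the memory of $h$, and let $D$ dominate $h$. The variables
$$
\kappa_n:=\bigl(1+|h(z_{n-d},\dots,z_{n-1},x_n)-y_n|\bigr)^p\ge1
$$
are stationary and integrable.

For a word of length at least $d$, the sum of the first $d$ terms of $\Lambda_h$ is a continuous function of its first $d$ letters. Likewise, the sum of the last $d$ terms is a continuous function of its last $d$ letters. Choose a basic open set $U$ of positive probability on which both functions are bounded; any small enough basic neighborhood of a point in the support of $(z_1,\dots,z_d)$ will do. Almost surely the cuts are unbounded in both directions and have positive density.

Let $\tau<\tau'$ be consecutive cuts with $\tau\ge d$, and consider the word $z_{\tau-d+1}\dots z_{\tau'}$. Its round-trip cost is $\sum_{\tau<n\le\tau'}\kappa_n$ plus the two bounded sums. By (1), (3), and $\kappa_n\ge1$, the losses $a_n$ of $V_{D,d,U}$ satisfy
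$$
\sum_{\tau<n\le\tau'}a_n\le C'\sum_{\tau<n\le\tau'}\kappa_n \tag{6}
$$
with a non-random constant $C'$.

For $n\in\mathbb Z$, let $T_n$ be the sum of the $\kappa_i$ over the interval $(\tau,\tau']$ between consecutive cuts that contains $n$. The sequence $(\kappa_n,T_n)$ is stationary and ergodic, and $T_0<\infty$ a.s. By (6), $a_n>M$ implies $C'T_n>M$. Let $\tau_0$ be the first cut that is at least $d$, and let $N'$ be the first cut that is at least $N$. Summing (6) over the intervals on which $C'T_n>M$ gives
$$
\sum_{\tau_0<n\le N}a_n\mathbf 1\{a_n>M\}\le C'\sum_{\tau_0<n\le N'}\kappa_n\mathbf 1\{C'T_n>M\}.
$$
Since the cuts have positive density, $N'/N\to1$. Divided by $N$, the right-hand side therefore converges a.s. to $C'\,\mathbb E\,\kappa_0\mathbf 1\{C'T_0>M\}$, which tends to 0 as $M\to\infty$. Hence $(a_n)$ is a.s. empirically integrable, and (a) follows from Theorem 2.

### Two lemmas on domination

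The first lemma removes the need to know the cost of a word in advance. The ordinary doubling trick is not enough here, because the round that exhausts a budget can exceed it by any amount.

**Lemma 3.** *Given strategies $D_1,D_2,\dots$ and $K\ge1$, there is a strategy $D$ with the following property. If a word $w$ and an index $j$ satisfy $\operatorname{Cost}_{D_i}(w)\le K2^i$ for all $i\ge j$, then*
$$
\operatorname{Cost}_D(w)\le(1+3^p)K2^{j+1}.
$$

**Proof.** Call $i$ *solvent* as long as the cost incurred by $D_i$ is at most $K2^i$. On round $n$, let $I_i$ be the closed interval of radius $(K2^i)^{1/p}$ around the prediction of $D_i$. If $i$ is still solvent after this round, then $y_n\in I_i$.

Let $j_n$ be the least index such that all $i\ge j_n$ are solvent before round $n$ and $\bigcap_{i\ge j_n}I_i\ne\emptyset$. The strategy $D$ predicts the point of this intersection nearest to the prediction of $D_{j_n}$. If there is no such index, it predicts 0.

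Under the hypothesis of the lemma, $j_n$ exists and $j_n\le j$ on every round of $w$. Let $m_n\ge j_n$ be the least index such that all $i\ge m_n$ are solvent after round $n$; again $m_n\le j$. There are two kinds of rounds.

Suppose $m_n=j_n$. Then $y_n$ lies in the intersection, so $D$ pays no more than $D_{j_n}$, and $j_n$ remains solvent. The rounds of this kind with $j_n=i$ cost at most $K2^i$ in total. Summing over $i\le j$ gives at most $K2^{j+1}$.

Suppose $m_n>j_n$. Then both $y_n$ and the prediction lie in $I_{m_n}$, so the round costs at most $3^pK2^{m_n}$. The index $m_n-1$ is now insolvent, so $j_{n'}\ge m_n$ for all $n'>n$. Thus $m_n$ strictly increases along the rounds of this kind, and they cost at most $3^pK2^{j+1}$ in total. ∎

Fix a countable dense set $\mathbf X_0\subseteq\mathbf X$ containing $x_*$. A word is *rational* if its letters belong to $\mathbf X_0\times\mathbb Q$.

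**Lemma 4.** *For each strategy $D$ there is a strategy $\tilde D$ that dominates every continuous finite-memory $h$ for which (3) holds on rational words.*

**Proof.** Choose Borel maps $x\mapsto[x]_j\in\mathbf X_0$ and $y\mapsto[y]_j\in\mathbb Q$ converging pointwise to the identity as $j\to\infty$, and apply them to words letter by letter. Let
$$
\gamma_{n,j}:=D([z_1]_j,\dots,[z_{n-1}]_j,[x_n]_j).
$$
Start with $J_0:=\{1,2,\dots\}$. On round $n$, let $\tilde D$ predict the first integer $b_n$, in a fixed enumeration of $\mathbb Z$, for which
$$
J_n:=\{j\in J_{n-1}:|\gamma_{n,j}-b_n|\le1\}
$$
is infinite. If there is none, let it predict 0 and put $J_n:=J_{n-1}$. By induction on $n$, this strategy is Borel.

Suppose (3) holds for $h$ on rational words, and let $w$ be any word, of length $m$. By the continuity of $h$,
$$
\operatorname{Cost}_D([w]_j)\le C\Lambda_h([w]_j)\to C\Lambda_h(w).
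$$
In particular, $\gamma_{n,j}$ is bounded in $j$ for each $n\le m$, so the integers $b_n$ exist. For all large $j\in J_m$ and all $n\le m$,
$$
1+|b_n-y_n|\le3\bigl(1+|\gamma_{n,j}-[y_n]_j|\bigr).
$$
Letting $j\to\infty$ within $J_m$ gives $\operatorname{Cost}_{\tilde D}(w)\le3^pC\Lambda_h(w)$. ∎

### From bounded average loss to domination

Let $A$ be a strategy as in (b). We build countably many strategies by running $A$ after an imaginary random past.

Let $\mu$ be a finitely supported probability distribution, with rational weights, on the non-empty rational words. For $i\ge1$, let $W_{\mu,i}$ be the concatenation of $G$ independent words drawn from $\mu$, where $G$ is independent of these words and
$$
\mathbb P(G=g)=2^{-i}(1-2^{-i})^g,\qquad g=0,1,\dots
$$
For a history $(u,x)$, let $D_{\mu,i}(u,x)$ be the least median of the random variable $A(W_{\mu,i}u,x)$. For each integer $K\ge1$, let $D_\mu^K$ be the result of applying Lemma 3 to $D_{\mu,1},D_{\mu,2},\dots$ and $K$.

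There are countably many strategies $D_\mu^K$. By Lemma 4, it suffices to show that each $h\in H$ is dominated on rational words by one of them. Suppose that some $h\in H$, with memory $d$, is not. Then for every $\mu$ and $K$ there are an index $i$ and a rational word $w$ with
$$
\Lambda_h(w)\le2^i/K\quad\text{and}\quad\operatorname{Cost}_{D_{\mu,i}}(w)>K2^i. \tag{7}
$$
Otherwise, for each rational $w$ we could apply Lemma 3 with the least $j$ such that $2^j\ge K\Lambda_h(w)$, obtaining $\operatorname{Cost}_{D_\mu^K}(w)\le4(1+3^p)K^2\Lambda_h(w)$.

We use (7) to construct a process in $\mathcal P(H)$ on which $A$ fails. Let $\mu_0$ be concentrated on the one-letter word $z_*$, and let $K_1:=2$. At stage $k=1,2,\dots$, take $i_k$ and $w_k$ satisfying (7) for $\mu_{k-1}$ and $K_k$. Let $w_k'$ be $w_k$ followed by $d$ copies of $z_*$, and put
$$
t_k:=2^{i_k},\qquad
\mu_k:=\Bigl(1-\frac1{t_k}\Bigr)\mu_{k-1}+\frac1{t_k}\delta_{w_k'},\qquad
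N_k:=13t_k,\qquad K_{k+1}:=24N_k .
$$
Since $\Lambda_h\ge1$, we have $t_k\ge K_k$. Hence $K_{k+1}\ge2K_k$ and
$$
|w_k'|\le\Lambda_h(w_k)\le2^{-k}t_k. \tag{8}
$$
The distributions $\mu_k$ converge to a distribution $\mu_\infty$, with total variation distance
$$
\sup_E|\mu_\infty(E)-\mu_k(E)|\le\sum_{r>k}\frac1{t_r}\le\frac2{K_{k+1}}=\frac1{12N_k}. \tag{9}
$$
By (8), the mean word length is at most 2 under each $\mu_k$ and under $\mu_\infty$. For $k\le\infty$, let $Q_k$ be the law of an infinite concatenation of independent words drawn from $\mu_k$.

Let $E_k$ be the event that the cost of $A$ on the first $N_k$ letters is at least $K_kt_k/4$. We show that $Q_k(E_k)\ge1/6$. Generate each word by first choosing one of the two components in the definition of $\mu_k$. The sequence then begins with $Ww_k$, where $W$ is distributed as $W_{\mu_{k-1},i_k}$.

Let $c_n$ be the cost of $D_{\mu_{k-1},i_k}$ on the $n$th round of $w_k$. These numbers are non-random, and their sum $T$ exceeds $K_kt_k$. By the definition of a median, with probability at least $1/2$ the strategy $A$, run after $W$, pays at least $c_n$ on that round. Let $F$ be the sum of the $c_n$ over the rounds on which this happens. Then $0\le F\le T$ and $\mathbb EF\ge T/2$, whence
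$$
\mathbb P(F\ge T/4)\ge1/3 .
$$
Also $\mathbb E|W|\le2t_k$, so $\mathbb P(|W|>12t_k)\le1/6$. Since $|w_k|\le t_k$, we obtain $Q_k(E_k)\ge1/6$.

The event $E_k$ is determined by the first $N_k$ words, so (9) gives $Q_\infty(E_k)\ge1/12$. With $Q_\infty$-probability at least $1/12$, infinitely many $E_k$ occur. On $E_k$ the average cost over the first $N_k$ rounds is at least $K_k/52$. By (1), the losses of $A$ therefore satisfy
$$
Q_\infty\Bigl(\sup_NL_N/N=\infty\Bigr)\ge1/12. \tag{10}
$$

It remains to make the sequence stationary. Consider the Markov chain whose states are pairs $(w,r)$ with $\mu_\infty(w)>0$ and $1\le r\le|w|$. It moves through the positions of a word and then starts a new word drawn from $\mu_\infty$. It is irreducible and has the stationary distribution $(w,r)\mapsto\mu_\infty(w)/\ell$, where $\ell\le2$ is the mean word length. The letters read by the stationary chain form a stationary ergodic process.

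In this process every word is preceded by $d$ copies of $z_*$. Hence $h$ pays exactly $\Lambda_h(w_k)$ on each occurrence of the word $w_k'$, and a constant $\kappa_*$ on each occurrence of the word $z_*$. By (8), its expected cost per round is at most
$$
\kappa_*+\sum_k\Lambda_h(w_k)/t_k\le\kappa_*+1 .
$$
So the process belongs to $\mathcal P(H)$. With probability $1/\ell$ a word starts on round 1, and conditionally on this event $(z_1,z_2,\dots)$ has law $Q_\infty$. Now (10) contradicts (b). ∎

## 6 Autoregression and regression

We prove the three statements of Corollary 1 and then compare our results with the literature.

### Linear autoregression

Fix positive integers $d$ and $B$. Consider the vectors $a=(1,a_1,\dots,a_d)$ with $|a_i|\le B$, and write
$$
(a*y)_n:=y_n+\sum_{i=1}^da_iy_{n-i},
$$
where $y_n=0$ for $n\le0$. This is the error of the autoregression $h_a$ that predicts $-\sum_ia_iy_{n-i}$. We show that a single strategy $D$ dominates all these $h_a$.

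On round $n$, the strategy $D$ takes the first rational vector $b$ of the same form that minimizes $\max_{1\le i\le d}|(b*y)_{n-i}|$ to within 1, and it predicts as $h_b$ does. Fix any $a$ and put
$$
\xi:=a*y,\qquad u:=b*y,\qquad e:=\max_{0\le i\le d}|\xi_{n-i}| .
$$
The error of $D$ is $u_n$, and $|u_{n-i}|\le1+e$ for $1\le i\le d$. Convolutions commute, so $a*u=b*\xi$, that is,
$$
u_n=(b*\xi)_n-\sum_{i=1}^da_iu_{n-i}.
$$
It follows that $1+|u_n|\le(1+2dB)(1+e)$. Summing over $n$ gives
$$
\operatorname{Cost}_D(w)\le(d+1)(1+2dB)^p\Lambda_{h_a}(w).
$$
An intercept changes $\Lambda_{h_a}$ only by a bounded factor. There are countably many pairs $(d,B)$, so (c) holds.

For an example not covered by any moment condition, let $y_n=A_n\cos(\omega n+\varphi)$. Here $\omega/\pi$ is irrational, $\varphi$ is uniform on $[0,2\pi)$, and $A_n$ is an independent stationary, irreducible, aperiodic birth-and-death chain. The tails of $A_n$, and so those of $y_n$, can be arbitrarily heavy, yet
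$$
|y_n-2y_{n-1}\cos\omega+y_{n-2}|\le2 .
$$
One strategy attains $R^*$ for all such processes without knowing $\omega$.

### Two classes that are too large

Let $\mathbf X=\mathbb R$ and let $h_a$ predict $ax_n$. On the one-letter words $(x,ax)$, the round-trip cost of $h_a$ does not depend on $x$. If $D$ dominates $h_a$, then $D(x)-ax$ is bounded. So each $D$ dominates at most one $h_a$, and (c) fails.

Now suppose there are no signals. For $a\in[1,2]$, define a function of $y_{n-1}$ by
$$
h_a(y):=0\ \ (y\le0),\qquad h_a(k):=k+1,\qquad h_a(k+\tfrac12):=-ak^2\qquad(k=1,2,\dots),
$$
with linear interpolation elsewhere. On the word $(1,2,\dots,k,k+\frac12,-ak^2)$ its round-trip cost is $O(k)$. A dominating strategy must therefore satisfy
$$
D(1,\dots,k,k+\tfrac12)=-ak^2+O(k),
$$
which again determines $a$. Hence (c) fails. In particular, the assumption $R^*<\infty$ alone does not allow universal prediction, even without signals.

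### Earlier work

Universal strategies for ergodic processes were first found for finite alphabets, by Ornstein [19] and Bailey [2]. Algoet [1] treated bounded continuous losses. Unbounded processes were studied under moment conditions by Nobel [18] and by Györfi and Ottucsák [10], who assume $\mathbb Ey_0^4<\infty$ for the square loss. Morvai and Weiss [17] obtained (5) under $\mathbb Ey_0^2<\infty$, together with its analogues for all exponents greater than 1.

The closest positive result is that of Blanchard and Jaillet [3]. They allow general metric spaces and non-stationary data, and they assume that the losses of a *constant* prediction are empirically integrable. The case $H=\{0\}$ of Theorem 3 is thus essentially known. What is new is that the strategy with integrable losses may be unknown, together with the exact description of the classes over which it may range.

For independent data, Tsir Cohen, Hanneke, and Kontorovich [20] showed that finite Bayes risk does not suffice for consistency. They also characterized the compactly parameterized classes that are learnable in the absence of noise. Their criterion cannot serve here: the class $\{ax_n\}$ satisfies it but has no universal strategy in our sense. The closest analogue of Theorem 3 that we know is for the logarithmic loss. It is Kieffer's criterion [13] for weakly universal coding over a countable alphabet, where finite expected length can likewise be improved to asymptotic optimality.

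Prediction with expert advice under unbounded losses is studied in [6, 23, 14], among others. The guarantees in those papers involve the size of the losses or predictions of all experts, so one wild expert can make them vacuous. Theorem 1 constrains only the expert being competed with.

Besides the scheme of [22] and the algorithm of [12], the proofs use several familiar devices:

- Going through a list until a candidate is never refuted is Gold's identification by enumeration [8].
- The intersections of intervals in Lemmas 1 and 3 are in the spirit of Lepskii's method [15, 9].
- Processes built in stages to defeat a given predictor go back to Bailey [2] and Ryabko [4].
- Commuting filters are used to handle unknown linear recurrences by Juditsky and Nemirovski [11].

General background can be found in [5, 16].

## 7 Conclusion

For classes of continuous finite-memory strategies, Theorem 3 determines exactly how far the moment condition can be relaxed. Two natural extensions are not settled here.

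The first concerns classes with infinite memory, such as all autoregressions with summable coefficients. Theorem 2 applies to them, but we do not have a criterion in terms of finite words. The second concerns losses growing faster than any power. Our proofs repeatedly use the fact that doubling the error multiplies the cost by at most a constant.
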